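\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Polynomial complexity of BFGS on self--concordant functions, with applications to smoothed augmented Lagrangians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Polynomial complexity of BFGS on self--concordant functions}
\institute{}
\maketitle

\begin{abstract}
Smoothing the sharp augmented Lagrangian produces arbitrarily ill--conditioned subproblems. We study what such ill--conditioning costs the unmodified BFGS method with an Armijo--Wolfe line search, in exact arithmetic. On every self--concordant function of $n$ variables that is bounded below, BFGS reaches accuracy $\varepsilon$ in $O(n^2\delta_0+\chi+\log(1/\varepsilon))$ iterations. Here $\delta_0$ is the initial optimality gap, and $\chi$ is $n$ plus the sum of the absolute logarithms of the eigenvalues of the initial matrix relative to the initial Hessian. With the usual bisection search, the same bound holds for function and gradient evaluations. The proof rests on a new potential function. It also shows that, when the Hessian lies between two positive definite matrices, too large an initial matrix delays linear convergence only logarithmically. We apply these results to smoothed augmented Lagrangians, globally for two classes of convex problems and locally under second--order sufficiency. Finally, we treat the penalty parameter as a variable. A single BFGS run then reduces the residual of any conic system with a nonempty bounded solution set at a linear rate that depends only on the dimension, the barrier parameter of the cone and the line search constants.
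\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}\label{eq:nlp}
\textrm{minimize } f(x)\quad\textrm{subject to } h(x)=0,
\end{equation}
with $f:\R^n\to\R$ and $h:\R^n\to\R^m$ of class $C^2$ and Lagrangian $L(x,\lambda)=f(x)+\ip{\lambda}{h(x)}$. Its Powell--Hestenes--Rockafellar (PHR) and sharp augmented Lagrangians are
\[
\bar L_2(x;\lambda,r)=L(x,\lambda)+\frac r2\|h(x)\|^2,\qquad
\bar L_1(x;\lambda,r)=L(x,\lambda)+r\|h(x)\|.
\]
Fern\'andez \cite{fernandez} observed that $\bar L_1(x;\lambda,r)=\inf_{t>0}\tilde L_{\lambda,r}(x,t)$, where
\begin{equation}\label{eq:lift}
\tilde L_{\lambda,r}(x,t)=\bar L_2\left(x;\lambda,\frac rt\right)+\frac r2\,t .
\end{equation}
Romero, Fern\'andez and Torres \cite{rft} used this identity to hand the sharp subproblem to a smooth solver. One of their algorithms keeps $t$ fixed during each subproblem. The other adds a barrier term and minimizes in $(x,t)$.

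To guard against ill--conditioning, they give conditions under which $r$ stays bounded. Under those same conditions, however, the effective penalty $r/t$ tends to infinity. This leaves two questions. How much does the ill--conditioning cost a solver that uses only gradients? And what can be gained by making the penalty parameter a variable? We address both for the BFGS method. Some smoothness is needed for a general answer, since BFGS can fail on nonsmooth convex functions \cite{xie}.

For Newton's method, the corresponding theory is that of Nesterov and Nemirovskii \cite{nn}. On a self--concordant function with initial gap $\delta_0$, damped Newton steps reach accuracy $\varepsilon$ in $O(\delta_0+\log\log(1/\varepsilon))$ iterations, whatever the conditioning. To our knowledge, no bound polynomial in $\delta_0$ was available for BFGS on this class.

The global theory of BFGS goes back to Powell \cite{powell76} and to the trace--minus--log--determinant potential of Byrd and Nocedal \cite{byrd}. Explicit bounds were obtained in \cite{jjm,rodomanov} for strongly convex functions with a Lipschitz gradient, and in \cite{ding} without strong convexity. Gao and Goldfarb \cite{gao} treat self--concordant functions, but their rate involves uniform bounds on the Hessian. The closest work is that of Jin and Mokhtari \cite{jm}, whose bounds are affine invariant. It requires \emph{strong} self--concordance, which compares the Hessians at four arbitrary points and fails for logarithmic barriers.

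The obstacle is that the trace charges linearly for eigenvalues of the BFGS matrix that are too large. On a level set of height $\delta_0$, a self--concordant Hessian can vary by a factor $\exp(2\delta_0)$, as $x-\log x$ shows. A matrix that is accurate at one iterate may thus be exponentially too large at a later one. Powell \cite{powell86} found, for quadratics in two variables, that BFGS corrects such errors far more quickly than the trace suggests. We establish this behavior in general, and obtain the following results.
\begin{itemize}
\item If $M\preceq\nabla^2F\preceq\kappa M$ for a fixed positive definite $M$, the initial matrix enters the complexity of BFGS on $F$ only through the logarithms of its eigenvalues relative to $M$ (Theorem \ref{thm:fixed}). A logarithm is unavoidable (Example \ref{ex:lower}).
\item If $F$ is self--concordant and bounded below, BFGS needs $O(n^2\delta_0+\log(1/\varepsilon))$ iterations, plus a term of the same logarithmic kind (Theorem \ref{thm:sc}). This is the main result. No restart, scaling or Hessian evaluation is used.
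\item Let $Ax=b$, $x\in\mathcal K$, have a nonempty bounded solution set, and let the cone $\mathcal K$ have a logarithmically homogeneous barrier with parameter $\nu$. One BFGS run on a logarithmic version of \eqref{eq:lift} gives $\|Ax-b\|\le\varepsilon$ in $O(n^2\nu\log(1/\varepsilon))$ iterations, plus a term independent of $\varepsilon$ (Theorem \ref{thm:conic}). This covers linear, second--order cone and semidefinite programs in inequality form with strictly feasible primal and dual.
\end{itemize}
Polynomial bounds for quasi--Newton interior point methods are known when Newton steps are interleaved \cite{gondzio}. One can also derive such bounds from \cite{jjm}, by following a central path in short steps and restarting each subproblem from a small matrix. Our last result needs neither Newton steps nor an outer loop.

Section \ref{sec:bfgs} describes the algorithm and the potential function. Section \ref{sec:bounds} contains the two complexity theorems. Section \ref{sec:al} applies them to smoothed augmented Lagrangians, and Section \ref{sec:conc} gives the conclusions.

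As for notation, $\|\cdot\|$ is the Euclidean or spectral norm, $\|v\|_M^2=\ip{v}{Mv}$ and $\log^+=\max\{\log,0\}$. For positive definite $n\times n$ matrices $M$ and $B$ we set
\[
\chi(M,B)=\sum_{i=1}^n\left(1+|\log\mu_i|\right),
\]
where $\mu_1,\dots,\mu_n$ are the eigenvalues of $M^{-1}B$. The letter $C$ denotes positive constants that depend only on the line search parameters $c_1$ and $c_2$.

\section{The BFGS iteration}\label{sec:bfgs}
Let $F$ be twice continuously differentiable on an open subset of $\R^n$ and equal to $+\infty$ outside it. We write $g^j=\nabla F(x^j)$.

\medskip
\begin{algorithm}[H]
\caption{BFGS with an Armijo--Wolfe line search}\label{alg}
\textbf{Step 0:} \textit{Initialization}

Fix $0<c_1<c_2<1$, a point $x^0$ in the domain of $F$ and a symmetric positive definite matrix $B_0$. Let $j:=0$.

\medskip
\textbf{Step 1:} \textit{Testing stationarity}

If $g^j=0$, STOP.

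\medskip
\textbf{Step 2:} \textit{Searching along the line}

Find $\alpha_j>0$ such that $d^j=-\alpha_jB_j^{-1}g^j$ and $x^{j+1}=x^j+d^j$ satisfy
\[
F(x^{j+1})\le F(x^j)+c_1\ip{g^j}{d^j},\qquad \ip{g^{j+1}}{d^j}\ge c_2\ip{g^j}{d^j}.
\]

\textbf{Step 3:} \textit{Updating the matrix}

With $y^j=g^{j+1}-g^j$, define
\[
B_{j+1}=B_j-\frac{B_jd^j(B_jd^j)^\top}{\ip{d^j}{B_jd^j}}+\frac{y^j(y^j)^\top}{\ip{y^j}{d^j}} .
\]
Increase $j$ by one and return to Step 1.
\end{algorithm}
\medskip

Our iteration bounds hold for every choice of steps in Step 2. To count evaluations we use the \emph{bisection search} of \cite[Algorithm 4.6]{lewis}. A trial step is too long if the first inequality in Step 2 fails, and too short if only the second fails. The search starts at $1$ and doubles the step until a trial is accepted or is too long. From then on it tries the midpoint between the largest short step (initially $0$) and the smallest long one.

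When a single iteration is under discussion, we drop the index $j$ and mark the next iterate by $+$. Put
\[
\Delta=-\ip gd,\qquad \gamma=\ip{g}{B^{-1}g},\qquad \sigma=\ip yd .
\]
Then $\Delta=\alpha\gamma$, and Step 2 says that
\begin{equation}\label{eq:ls}
F(x)-F(x_+)\ge c_1\Delta,\qquad \sigma\ge(1-c_2)\Delta .
\end{equation}
Since $Bd=-\alpha g$, the update splits into a subtraction and an addition:
\begin{equation}\label{eq:split}
B'=B-\frac{gg^\top}{\gamma}\succeq0,\qquad B'd=0,\qquad B_+=B'+\frac{yy^\top}{\sigma}.
\end{equation}
It is classical \cite{powell76,byrd} that $B_+$ is positive definite and that
\begin{equation}\label{eq:det}
\frac{\det B_+}{\det B}=\frac{\sigma}{\ip{d}{Bd}}=\frac{\sigma\gamma}{\Delta^2}.
\end{equation}

Given $\kappa\ge1$, define
\begin{equation}\label{eq:const}
\omega=2c_1(1-c_2),\qquad \eta=\frac{\omega}{3\kappa},\qquad \tau=\frac{\omega}{9\kappa^2}.
\end{equation}
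Thus $\omega<1/2$, $3\kappa\tau=\eta$ and $\omega\tau=\eta^2$. By \eqref{eq:ls},
\begin{equation}\label{eq:omega}
\omega\Delta^2/\sigma\le 2c_1\Delta .
\end{equation}
For a number $E>0$ and positive definite matrices $M$ and $B$, our potential is
\[
\Phi(E,M,B)=\log E+2\log\det\left(I+\tau M^{-1}B\right)+\eta\log\det\left(I+\tau^{-1}B^{-1}M\right).
\]
The last two terms are nonnegative. They measure how much $B$ overestimates and underestimates the metric $M$, both on a logarithmic scale. The number $E$ will measure the decrease of $F$ that is available in directions where $B$ is not too large. This quantity grows when an overestimate is corrected, but the next lemma shows that the second term pays for the growth.

\begin{lemma}\label{lem:key}
Let $M\succ0$ satisfy $\ip{y}{M^{-1}y}\le\kappa\sigma$, and put
\[
K=M+\tau B,\qquad \Gamma=\ip{g}{K^{-1}g},\qquad \beta=\tau\Gamma/\gamma .
\]
Then $0<\beta<1$. Suppose that $E$ and $E_+$ are positive numbers with
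\begin{equation}\label{eq:hyp}
E\le\Gamma,\qquad E_+\le\frac{E}{1-\beta}-\frac{\omega\Delta^2}{\sigma},
\end{equation}
and let $D=\Phi(E,M,B)-\Phi(E_+,M,B_+)$. Then:
\begin{enumerate}[label=(\alph*)]
\item $D\ge\eta$.
\item If $E=\Gamma$, then $\left|\log(\det B_+/\det B)\right|\le D/\eta+1+4\log(1/\eta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $g\neq0$ and $K\succ\tau B$, we have $0<\beta<1$. Let $K'=M+\tau B'$ and $K_+=M+\tau B_+$. By \eqref{eq:split}, $\det K'=(1-\beta)\det K$ and $\det K_+=q\det K'$, where
\[
q=1+\tau\ip{y}{(K')^{-1}y}/\sigma\le1+\kappa\tau,
\]
because $K'\succeq M$. In particular, $(2+\eta)\log q\le3\kappa\tau=\eta$.

Put $w=(1-\beta)\omega\Delta^2/(\sigma E)$. By \eqref{eq:hyp}, $E_+/E\le(1-w)/(1-\beta)$, so $0<w<1$. From \eqref{eq:det} and $\gamma=\tau\Gamma/\beta\ge\tau E/\beta$ we get
\begin{equation}\label{eq:wbeta}
(1-\beta)\frac{\det B}{\det B_+}=\frac{(1-\beta)\Delta^2}{\sigma\gamma}\le\frac{w\beta}{\omega\tau}=\frac{w\beta}{\eta^2},
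\end{equation}
with equality if $E=\Gamma$. The two determinants in $\Phi$ equal $\det K/\det M$ and $\det K/\det(\tau B)$. Therefore
\begin{align}
-D&=\log\frac{E_+}{E}+(2+\eta)\log\big((1-\beta)q\big)+\eta\log\frac{\det B}{\det B_+}\notag\\
&\le\log(1-w)+\log(1-\beta)+\eta+\eta\log\frac w\eta+\eta\log\frac\beta\eta .\label{eq:drop}
\end{align}

\noindent(a) Apply $\log u\le u-1$ to the four logarithms in \eqref{eq:drop}. This gives
\[
-D\le-w-\beta+\eta+(w-\eta)+(\beta-\eta)=-\eta .
\]

\noindent(b) Since $\eta<1$, inequality \eqref{eq:drop} also gives
\[
-\log\big(w\beta(1-\beta)\big)\le D/\eta+1+2\log(1/\eta).
\]
By equality in \eqref{eq:wbeta}, $|\log(\det B_+/\det B)|$ is at most the left--hand side plus $2\log(1/\eta)$.
\qed
\end{proof}

We shall also use the elementary inequality
\begin{equation}\label{eq:elem}
M+\tau B\preceq\det\left(I+\tau M^{-1}B\right)M .
\end{equation}
It holds because all eigenvalues of $I+\tau M^{-1}B$ are at least one.

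\section{Complexity bounds}\label{sec:bounds}
We apply Lemma \ref{lem:key} in two ways. First $M$ is fixed and $E$ is defined through function values. Then $M$ follows the Hessian and $E$ is defined through the gradient.

\subsection{Fixing the metric}

\begin{theorem}\label{thm:fixed}
Let $S$ be a closed convex subset of the domain of $F$, and suppose that $M\preceq\nabla^2F\preceq\kappa M$ on $S$, where $M\succ0$. Assume that the iterates of Algorithm \ref{alg} lie in $S$, and let $\delta_k=F(x^k)-\min_SF$. Then, with the constants \eqref{eq:const},
\[
\delta_k\le\delta_0\exp\big(-\eta(k-k_0)\big),
\]
where
\[
k_0=\frac2\eta\log\det\left(I+\tau M^{-1}B_0\right)+\log\det\left(I+\tau^{-1}B_0^{-1}M\right).
\]
In particular, for $0<\varepsilon<1$ we have $\delta_k\le\varepsilon\delta_0$ once $k\ge C\kappa\,(\chi(M,B_0)+\log(1/\varepsilon))$.
\end{theorem}
\begin{proof}
We may assume $\delta_k>0$. Define
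\[
F_j(p)=F(p)+\frac\tau2\|p-x^j\|_{B_j}^2,\qquad E_j=2\left(F(x^j)-\min_SF_j\right).
\]
Clearly $E_j\le2\delta_j$. For a lower bound, let $x^*$ minimize $F$ on $S$, let $a=1/\det(I+\tau M^{-1}B_j)$, and take $p=x^j+a(x^*-x^j)$. Strong convexity gives
\[
F_j(p)\le F(x^j)-a\delta_j-\frac{a(1-a)}2\|x^*-x^j\|_M^2+\frac{a^2\tau}2\|x^*-x^j\|_{B_j}^2 .
\]
By \eqref{eq:elem}, $a\tau B_j\preceq(1-a)M$. Hence
\begin{equation}\label{eq:Elower}
E_j\ge2\delta_j/\det\left(I+\tau M^{-1}B_j\right)>0\qquad(j\le k).
\end{equation}

We now check the hypotheses of Lemma \ref{lem:key} at an iteration $j<k$. The average $\bar G$ of the Hessian over the step satisfies $\bar Gd=y$ and $\bar G\preceq\kappa M$. Thus $\ip{y}{M^{-1}y}\le\kappa\ip{y}{\bar G^{-1}y}=\kappa\sigma$.

On $S$ we have $\nabla^2F_j\succeq K$, while $F_j(x)=F(x)$ and $\nabla F_j(x)=g$. This gives $E_j\le\Gamma$. If $\hat p$ minimizes $F_j$ on $S$, it also gives
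\begin{equation}\label{eq:growth}
2F_j(p)\ge2F_j(\hat p)+\|p-\hat p\|_K^2\qquad(p\in S),
\end{equation}
and in particular $\|x-\hat p\|_K^2\le E_j$. By \eqref{eq:split},
\[
\|p-x_+\|_{B_+}^2\ge\|p-x_+\|_{B'}^2=\|p-x\|_{B'}^2=\|p-x\|_B^2-\frac{\ip{g}{p-x}^2}{\gamma}.
\]
By the Cauchy--Schwarz inequality,
\[
\frac\tau\gamma\ip{g}{p-x}^2\le\beta\|p-x\|_K^2\le\|p-\hat p\|_K^2+\frac{\beta}{1-\beta}\|x-\hat p\|_K^2 .
\]
Together with \eqref{eq:growth}, these yield $2F_{j+1}(p)\ge2F_j(\hat p)-\beta E_j/(1-\beta)$ for all $p\in S$. Using \eqref{eq:ls} and \eqref{eq:omega}, we conclude that
\[
E_{j+1}\le\frac{E_j}{1-\beta}-2c_1\Delta\le\frac{E_j}{1-\beta}-\frac{\omega\Delta^2}{\sigma}.
\]

Lemma \ref{lem:key}(a) and \eqref{eq:Elower} now give
\[
\log(2\delta_k)\le\Phi(E_k,M,B_k)\le\Phi(E_0,M,B_0)-\eta k\le\log(2\delta_0)+\eta k_0-\eta k .
\]
The last assertion follows from $k_0\le C\kappa\,\chi(M,B_0)$.
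\qed
\end{proof}

The rate $\eta$ has the same order as in \cite{jjm}. The difference is the delay $k_0$, which there grows linearly with the trace of $B_0$. The next example shows that logarithmic growth does occur.

\begin{example}\label{ex:lower}
Let $F(x)=\frac12\|x\|^2$ on $\R^2$, $x^0=(1,1)$ and $B_0=\mathrm{diag}(1,\rho)$ with $\rho\ge1$. Take half of the exact step at every iteration, which is admissible when $c_1<1/2\le c_2$. Then $y=d$, $\sigma=\|d\|^2=\Delta/2$, $\|g\|^2\le2$ and $\Delta\le1$.

Since $\|v\|_{B'}^2=\min_a\|v-ad\|_B^2$, induction gives $B_j\succeq I$. It follows that $\alpha_j\ge1/2$ and
\[
\gamma_+\ge\frac{\ip{g_+}{d}^2}{\ip{d}{B_+d}}=\frac\Delta2\ge\frac\gamma4 .
\]
Hence $\gamma_j\ge4^{-j}$. By \eqref{eq:split}, $B_j\succeq B_0-4^jI$, so $B_0\preceq2\cdot4^jB_j$. The second component of the step therefore satisfies
\[
\rho\,(d_2^j)^2\le2\cdot4^j\Delta_j^2/\gamma_j\le2\cdot16^j .
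\]
Summing, $x_2^k\ge1-4^k/(2\sqrt\rho)$. Thus $F(x^k)\ge1/8$ for all $k\le\frac14\log_2\rho$.
\end{example}

\subsection{Varying the metric}
We call $F$ \emph{self--concordant} if it is $C^3$ on an open convex domain, has a positive definite Hessian there, tends to $+\infty$ at every boundary point, and satisfies
\begin{equation}\label{eq:sc}
\left|D^3F(x)[v,v,v]\right|\le2\|v\|_x^3,\qquad\textrm{where }\|v\|_x=\|v\|_{\nabla^2F(x)}.
\end{equation}
Inequality \eqref{eq:sc} is preserved under sums and affine substitutions. The Newton decrement is $N(x)=\|\nabla F(x)\|_{\nabla^2F(x)^{-1}}$. A \emph{$\nu$--barrier}, with $\nu\ge1$, is a self--concordant function for which $N^2\le\nu$ everywhere. We use the following standard facts \cite[Chapter 2]{nn}, \cite[Sections 4.1 and 4.2]{nesterov}.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item $|D^3F(x)[d,v,v]|\le2\|d\|_x\|v\|_x^2$.
\item $F(x+d)\ge F(x)+\ip{\nabla F(x)}{d}+\|d\|_x-\log(1+\|d\|_x)$.
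\item $F(x)-\inf F\ge N(x)-\log(1+N(x))$. If $N(x)<1$, then $F$ attains its minimum. If $N(x)\le1/2$, then $F(x)-\min F\le N(x)^2$.
\item If $\varphi$ is a $\nu$--barrier, then $\exp(-\varphi/\nu)$ is concave. Consequently, for $x$ and $x+d$ in its domain, $\ip{\nabla\varphi(x)}{d}\le\nu$ and $\varphi(x)-\varphi(x+d)\le\nu\log(1+\|d\|_x)$.
\end{enumerate}
For a self--concordant function, Step 2 can be carried out whenever its first inequality fails for large steps. This is the case if $F$ is bounded below.

The next lemma controls one step through its length in the Hessian metric,
\[
\ell=\int_0^1\|d\|_{x+\xi d}\,d\xi .
\]

\begin{lemma}\label{lem:step}
If $F$ is self--concordant, every iteration of Algorithm \ref{alg} has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\nabla^2F(p)\preceq\exp(2\ell)\nabla^2F(p')$ for all $p,p'$ in the segment $[x,x_+]$.
\item $\sigma\le2(1-c_1)\exp(2\ell)\Delta$.
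\item $\ell\le\Delta+\sqrt{2\Delta}$.
\item If the step is found by the bisection search, the number of trials is at most $C(1+|\log\alpha|+\Delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By (S1), for $v\neq0$ the derivative of $\xi\mapsto\log\|v\|_{x+\xi d}^2$ is at most $2\|d\|_{x+\xi d}$ in absolute value. Integrate this bound.

\medskip\noindent(b) Let $\phi(\xi)=F(x+\xi d)$ and $a=\sqrt{\phi''}$. Then $\phi'(0)=-\Delta$ and $\sigma=\int_0^1a^2$. Taylor's formula and \eqref{eq:ls} give
\begin{equation}\label{eq:taylor}
\int_0^1(1-\xi)a(\xi)^2\,d\xi=F(x_+)-F(x)+\Delta\le(1-c_1)\Delta .
\end{equation}
By (a), $a^2\ge\exp(-2\ell)\sigma$ on $[0,1]$, and the claim follows.

\medskip\noindent(c) Put $l(\xi)=\int_\xi^1a$. By \eqref{eq:sc}, $|a'|\le a^2$. Hence $a(\xi)\ge a(\zeta)\exp(l(\zeta)-l(\xi))$ for $\xi\le\zeta\le1$. Integrating in $\zeta$, we find $(1-\xi)a(\xi)\ge1-\exp(-l(\xi))$. By \eqref{eq:taylor},
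\[
\Delta\ge\int_0^1a(\xi)\big(1-\exp(-l(\xi))\big)\,d\xi=\ell-1+\exp(-\ell)\ge\frac{\ell^2}{2+\ell},
\]
which implies the claim.

\medskip\noindent(d) By convexity, the acceptable steps are the numbers $\alpha\xi$ with $\xi$ in an interval whose endpoints satisfy $0<\xi_1\le1\le\xi_2\le\infty$. The search first tries at most $|\log_2\alpha|+2$ powers of two. If none is accepted, all acceptable steps lie between two consecutive powers, in a bracket of length at most $\alpha\xi_1$. Each further failure halves this bracket. So there are at most $1+\log_2(\xi_1/W)$ further trials, where $W=\xi_2-\xi_1<\infty$.

It remains to bound $\xi_1/W$. We have $\phi'(\xi_1)=-c_2\Delta$. Also $\phi(\xi_2)-\phi(0)=-c_1\Delta\xi_2$, so $\phi'(\xi_2)\ge-c_1\Delta$. Put $a_1=a(\xi_1)$ and $z=\xi_1a_1$. Since $1/a$ is $1$--Lipschitz,
\begin{equation}\label{eq:width}
\Delta\ge\int_0^{\xi_1}a^2\ge\int_0^{\xi_1}\frac{du}{(1/a_1+u)^2}=\frac{\xi_1a_1^2}{1+z}.
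\end{equation}
As $\xi_1\le1$, this gives $z^2/(1+z)\le\Delta$, and hence $z\le1+\Delta$. If $W\ge1/(2a_1)$, then $\xi_1/W\le2z$. Otherwise $a\le2a_1$ on $[\xi_1,\xi_2]$, so $(c_2-c_1)\Delta\le4a_1^2W$, and \eqref{eq:width} gives $\xi_1/W\le4(1+z)/(c_2-c_1)$. In both cases $\xi_1/W\le C(1+\Delta)$.
\qed
\end{proof}

We can now prove the main result. Its first inequality does not require $F$ to be bounded below, which will matter in Section \ref{sec:al}.

\begin{theorem}\label{thm:sc}
Let $F$ be a self--concordant function of $n$ variables, and put $\chi_0=\chi(\nabla^2F(x^0),B_0)$. If Algorithm \ref{alg} performs $k\ge1$ iterations, then
\begin{equation}\label{eq:main}
k\le C\left(n^2\big(F(x^0)-F(x^k)\big)+\chi_0+\log^+\frac{N(x^0)}{N(x^{k-1})}\right).
\end{equation}
Moreover:
\begin{enumerate}[label=(\alph*)]
\item If $\delta_0=F(x^0)-\inf F$ is finite and $0<\varepsilon\le1/4$, a point with $F(x^k)-\inf F\le\varepsilon$ is reached in at most
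\[
C\left(n^2\delta_0+\chi_0+\log(1/\varepsilon)\right)
\]
iterations.
\item With the bisection search, these bounds also hold for the total number of evaluations of $F$ and $\nabla F$.
\item If $F(x)=Q(x)-\sum_{i=1}^n\log x_i$ with $Q$ a convex quadratic, then $n^2$ can be replaced by $n$ throughout.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\kappa=1$ in \eqref{eq:const}, write $G_j=\nabla^2F(x^j)$, and define
\[
\Psi_j(M)=\Phi\left(\ip{g^j}{(M+\tau B_j)^{-1}g^j},M,B_j\right)\qquad(j<k).
\]
As in \cite{rn,jjm}, we analyze each step in the metric of the average Hessian $\bar G_j=\int_0^1\nabla^2F(x^j+\xi d^j)\,d\xi$, and then account for the change of metric.

\medskip\noindent\emph{One step in a fixed metric.} Fix $j<k$ and use the notation of Lemma \ref{lem:key} and its proof, with $M=\bar G_j$. Since $Md=y$, we have $\ip{y}{M^{-1}y}=\sigma$. Since $B'd=0$, we also have $K'd=y$. The Sherman--Morrison formula and the Cauchy--Schwarz inequality give
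\[
\Gamma':=\ip{g}{(K')^{-1}g}=\frac{\Gamma}{1-\beta},\qquad \Gamma'\ge\frac{\ip gd^2}{\ip{d}{K'd}}=\frac{\Delta^2}{\sigma}.
\]
Choose $E=\Gamma$ and $E_+=\Gamma'-\omega\Delta^2/\sigma$. As $\omega<1/2$,
\begin{equation}\label{eq:Eplus}
E_+\ge\frac{\Gamma'}2\ge\frac{\Delta^2}{2\sigma}.
\end{equation}
So Lemma \ref{lem:key} applies, and
\begin{equation}\label{eq:Dj}
D_j:=\Psi_j(\bar G_j)-\Phi(E_+,\bar G_j,B_{j+1})\ge\eta .
\end{equation}

Next we compare $E_+$ with $\Gamma_+=\ip{g_+}{K_+^{-1}g_+}$. From $K_+\succeq K'$ and $(K')^{-1}y=d$ we obtain
\[
\Gamma_+\le\ip{g+y}{(K')^{-1}(g+y)}=\Gamma'-2\Delta+\sigma .
\]
Let $u=\exp(2\ell_j)$. By \eqref{eq:omega} and Lemma \ref{lem:step}(b),
\[
\Gamma_+-E_+\le\sigma-2(1-c_1)\Delta\le2(u-1)\Delta .
\]
By \eqref{eq:Eplus} and the same lemma, $\Delta\le4uE_+$. Hence
\begin{equation}\label{eq:Gplus}
\Gamma_+\le\big(1+8u(u-1)\big)E_+\le u^8E_+=\exp(16\ell_j)E_+ .
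\end{equation}

\medskip\noindent\emph{Changing the metric.} Suppose that $\exp(-a)M\preceq\tilde M\preceq\exp(a)M$ and that $\tilde M-M$ has rank at most $p$, where $p\ge1$. The matrices $M+\tau B_j$ and $\tilde M+\tau B_j$ are then related in the same way. So the first term of $\Psi_j$ changes by at most $a$, while $\log\det M$ and $\log\det(M+\tau B_j)$ each change by at most $pa$. Therefore
\begin{equation}\label{eq:change}
|\Psi_j(\tilde M)-\Psi_j(M)|\le a+(4+\eta)pa\le6pa .
\end{equation}
By Lemma \ref{lem:step}(a), this applies with $p=n$ and $a=2\ell_j$ to the pairs $(G_j,\bar G_j)$ and $(\bar G_j,G_{j+1})$. With \eqref{eq:Dj} and \eqref{eq:Gplus}, we get
\begin{equation}\label{eq:rec}
\Psi_{j+1}(G_{j+1})\le\Psi_j(G_j)-D_j+40n\ell_j\qquad(j<k-1).
\end{equation}

\medskip\noindent\emph{Summation.} For the last step, $j=k-1$, we use \eqref{eq:Eplus}, the inequality $K'\preceq K_+$ and \eqref{eq:elem} to get
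\[
2E_+\det\left(I+\tau\bar G_j^{-1}B_{j+1}\right)\ge\ip{g}{\bar G_j^{-1}g}\ge\exp(-2\ell_j)N(x^{k-1})^2 .
\]
Thus $\Phi(E_+,\bar G_j,B_{j+1})\ge2\log N(x^{k-1})-2\ell_j-1$. Consequently \eqref{eq:rec} holds for $j=k-1$ if its left--hand side is replaced by $2\log N(x^{k-1})-1$. At the other end, $\Psi_0(G_0)\le2\log N(x^0)+C\chi_0$. By Lemma \ref{lem:step}(c),
\[
40n\ell_j\le\frac\eta2+Cn^2\Delta_j\le\frac{D_j}2+Cn^2\Delta_j .
\]
Finally, $c_1\sum_{j<k}\Delta_j\le F(x^0)-F(x^k)$ by \eqref{eq:ls}. Summing over $j$, we find that $\sum_{j<k}D_j$ is bounded by the right--hand side of \eqref{eq:main}. Since $D_j\ge\eta$, this proves \eqref{eq:main}.

\medskip\noindent(a) By (S3), $\log^+N(x^0)\le C(1+\delta_0)$. Also by (S3), $F(x^{k-1})-\inf F>\varepsilon$ implies $N(x^{k-1})^2>\varepsilon$. Substitute these estimates in \eqref{eq:main}.

\medskip\noindent(b) By \eqref{eq:det}, $\alpha=(\sigma/\Delta)\det B/\det B_+$, and $1-c_2\le\sigma/\Delta\le2\exp(2\ell)$. Lemma \ref{lem:key}(b) and Lemma \ref{lem:step}(c) then give $1+|\log\alpha_j|\le C(D_j+\Delta_j)$. By Lemma \ref{lem:step}(d), iteration $j$ uses at most $C(D_j+\Delta_j)$ trials. We have already bounded the sum of these quantities.

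\medskip\noindent(c) Here $G_j$, $\bar G_j$ and $G_{j+1}$ are obtained by adding to $\nabla^2Q$ the diagonal matrices with entries $(x_i^j)^{-2}$, $(x_i^jx_i^{j+1})^{-1}$ and $(x_i^{j+1})^{-2}$, respectively. Change these entries one at a time, applying \eqref{eq:change} with $p=1$ and $a=a_i=|\log(x_i^{j+1}/x_i^j)|$. The two changes of metric cost at most $12\sum_ia_i$, and
\[
\sum_ia_i=\int_0^1\sum_i\frac{|d_i^j|}{x_i^j+\xi d_i^j}\,d\xi\le\sqrt n\,\ell_j .
\]
So $40n\ell_j$ can be replaced by $40\sqrt n\,\ell_j$ in \eqref{eq:rec}, and the rest of the proof is unchanged.
\qed
\end{proof}

\section{Smoothed augmented Lagrangians}\label{sec:al}

\subsection{Fixing the smoothing parameter}
For fixed $t$, minimizing $\tilde L_{\lambda,r}(\cdot,t)$ is the PHR subproblem with penalty $\rho=r/t$. The next result bounds its cost. The second case allows nonconvex data and requires no constraint qualification, but it is local.

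\begin{corollary}\label{cor:fixed}
Apply Algorithm \ref{alg} to $F=\tilde L_{\lambda,r}(\cdot,t)$ in one of the following situations.
\begin{enumerate}[label=(\alph*)]
\item The map $h$ is affine with Jacobian $J$, the eigenvalues of $\nabla^2f$ lie in a fixed compact subset of $(0,\infty)$, and $S=\R^n$.
\item The point $\bar x$ is stationary for \eqref{eq:nlp} with multiplier $\bar\lambda$, and $\nabla^2_{xx}L(\bar x,\bar\lambda)$ is positive definite on the kernel of $J=h'(\bar x)$. Moreover, $\rho\ge\rho_0$, $\|\lambda-\bar\lambda\|<c'$, and the iterates lie in
\[
S=\left\{x\mid\|x-\bar x\|^2+\rho\|J(x-\bar x)\|^2\le c^2/\rho\right\}.
\]
Here $\rho_0$, $c$ and $c'$ are suitable positive constants that depend only on $f$, $h$, $\bar x$ and $\bar\lambda$.
\end{enumerate}
Then the minimizer of $F$ on $S$ is a stationary point of $F$. For $0<\varepsilon<1$, the gap $F(x^k)-\min_SF$ is reduced by the factor $\varepsilon$ within
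\[
O\big(\chi(I,B_0)+n\log(1+\rho)+\log(1/\varepsilon)\big)
\]
iterations, with a constant independent of $\lambda$, $r$, $t$, $x^0$, $B_0$ and $\varepsilon$.
\end{corollary}
\begin{proof}
Let $M_\rho=I+\rho J^\top J$. Then $\chi(M_\rho,B_0)\le\chi(I,B_0)+n\log(1+\rho\|J\|^2)$. By Theorem \ref{thm:fixed}, the iteration bound follows once we find $a>0$ and $\kappa$, independent of $\lambda$ and $\rho$, with $aM_\rho\preceq\nabla^2F\preceq\kappa aM_\rho$ on $S$. In case (a) this is immediate.

In case (b), write $H=\nabla^2_{xx}L(\bar x,\bar\lambda)$. By Finsler's lemma, $H+\rho_1J^\top J\succeq2aI$ for some $\rho_1\ge1$ and $0<a\le1/4$. For $\rho\ge\rho_0=2\rho_1$ we then have
\[
2aM_\rho\preceq H+\rho J^\top J\preceq(1+\|H\|)M_\rho .
\]
On the other hand,
\[
\nabla^2F(x)=\nabla^2_{xx}L\big(x,\lambda+\rho h(x)\big)+\rho\,h'(x)^\top h'(x).
\]
On $S$, the quantities $\|x-\bar x\|$, $\rho\|h(x)\|$ and $\sqrt\rho\,\|h'(x)-J\|$ are $O(c)$, uniformly in $\rho$. Take $c'=ac$. For small $c$, the difference $\nabla^2F(x)-H-\rho J^\top J$ then lies between $-aM_\rho$ and $aM_\rho$, as required.

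Finally, $\nabla F(\bar x)=J^\top(\lambda-\bar\lambda)$ has $M_\rho^{-1}$--norm less than $ac/\sqrt\rho$. By strong convexity, the minimizer on $S$ is at $M_\rho$--distance less than $c/\sqrt\rho$ from $\bar x$, so it is interior.
\qed
\end{proof}

For $B_0=I$, a logarithmic dependence on $\rho$ also follows from \cite{jjm} by affine invariance. Corollary \ref{cor:fixed} covers in addition the common practice of scaling $B_0$ by the observed curvature. That can give $B_0\approx\rho I$, for which the trace bound is of order $n\rho$.

\subsection{Varying the smoothing parameter}
We now let $t$ be a variable. We use a logarithmic barrier for $t$ in place of the inverse barrier of \cite{rft}, and we allow an additional convex constraint $x\in X$.

\begin{proposition}\label{prop:sharp}
Let $f$ be a convex quadratic and $h$ affine. Let $X\subset\R^n$ be compact and convex with nonempty interior, and let $\varphi$ be a $\nu$--barrier on that interior. For $\lambda\in\R^m$ and $r,s>0$, define
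\[
F_s(x,t)=\frac1s\tilde L_{\lambda,r}(x,t)+\varphi(x)-\log t .
\]
Then $F_s$ is self--concordant. If $z=(x,t)$ satisfies $F_s(z)\le\min F_s+1$, then:
\begin{enumerate}[label=(\alph*)]
\item $\bar L_1(x;\lambda,r)\le\min_X\bar L_1(\cdot;\lambda,r)+2(\nu+2)s$.
\item Algorithm \ref{alg}, applied to $F_{s/2}$ from $z$, finds $z'$ with $F_{s/2}(z')\le\min F_{s/2}+1$ in at most $C\big(n^2\nu+\chi(\nabla^2F_{s/2}(z),B_0)\big)$ iterations.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix a direction $(v,\zeta)$ and put $q=\zeta/t$. If $P\ge0$ is the second derivative of $r\|h(x)\|^2/(2st)$ in this direction, then the third derivative is $-3qP$. After adding $-\log t$, the second derivative is $P+q^2$, and the third is bounded in absolute value by
\[
3|q|P+2|q|^3\le2(P+q^2)^{3/2}.
\]
The remaining terms of $F_s$ also satisfy \eqref{eq:sc}. The $(\nu+1)$--barrier $\varphi(x)-\log t$ supplies positive definiteness and the boundary behavior. So $F_s$ is self--concordant, and it has a minimizer $z_s$ because its level sets are compact.

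Write $\tilde L$ for $\tilde L_{\lambda,r}$ and $\tilde L^*=\min_X\bar L_1(\cdot;\lambda,r)$ for its infimum on the domain of $F_s$. The equation $\nabla F_{2s}(z_{2s})=0$, the convexity of $\tilde L$ and (S4) give $\tilde L(z_{2s})-\tilde L^*\le2s(\nu+1)$. Since $\tilde L/(2s)=F_s-F_{2s}$, we also have $\tilde L(z)-\tilde L(z_{2s})\le2s$. Hence $\tilde L(z)-\tilde L^*\le2s(\nu+2)$, which proves (a). From $F_{s/2}=F_s+\tilde L/s$ we then get $F_{s/2}(z)-\min F_{s/2}\le2\nu+5$, and (b) follows from Theorem \ref{thm:sc}(a).
\qed
\end{proof}

A variable penalty parameter can even replace the outer loop. Consider the conic system
\begin{equation}\label{eq:conic}
h(x)=Ax-b=0,\qquad x\in\mathcal K,
\end{equation}
under the following hypotheses.
\begin{enumerate}[label=(H\arabic*),leftmargin=*]
\item $\mathcal K\subset\R^n$ is a closed convex pointed cone with nonempty interior. The function $\varphi$ is a $\nu$--barrier on that interior, with $\varphi(ax)=\varphi(x)-\nu\log a$ for $a>0$.
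\item The solution set of \eqref{eq:conic} is nonempty and bounded.
\end{enumerate}
No solution needs to be interior to $\mathcal K$, and $A$ may have any rank. For instance, take a linear, second--order cone or semidefinite program in inequality form, with variables and slacks in cones, whose primal and dual are strictly feasible. Primal feasibility, dual feasibility and a zero duality gap together form a system of this kind.

Define
\[
P(x,t)=\frac{\|h(x)\|^2}{2t^2}+(\nu+1)\log t+\varphi(x).
\]
This is a logarithmic counterpart of \eqref{eq:lift}. For $h(x)\ne0$, eliminating $t$ gives
\begin{equation}\label{eq:karm}
\min_{t>0}P(x,t)=(\nu+1)\left(\frac12+\log\frac{\|h(x)\|}{\sqrt{\nu+1}}\right)+\varphi(x),
\end{equation}
which is a potential of Karmarkar's type \cite{karmarkar} for the sharp residual $\|h\|$. In the variables $z=(u,v)=(x/t,1/t)$, the function $P$ becomes
\begin{equation}\label{eq:F}
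F(u,v)=\frac12\|Au-vb\|^2+\varphi(u)-\log v,
\end{equation}
which is self--concordant. Homogeneous formulations of this kind are not new; see \cite{kk,nty}, where they are combined with Newton steps. Theorem \ref{thm:sc} allows us to use BFGS instead.

By (H2), $\mathcal K\cap\ker A=\{0\}$, so there is $R>0$ with $\|x\|\le R\|Ax\|$ on $\mathcal K$. Let $\varphi_0$ be the infimum of $\varphi$ on the unit sphere, which is finite by convexity.

\begin{theorem}\label{thm:conic}
Assume (H1) and (H2). Apply Algorithm \ref{alg} to \eqref{eq:F}, from any $z^0$ in its domain and any $B_0\succ0$, and set $x^j=u^j/v_j$. For $0<\varepsilon\le1$, let
\[
\Lambda=(\nu+1)\log\frac{\nu+1}{\varepsilon}+\max\big\{0,\;F(z^0)-\varphi_0+\nu\log\big(R(1+\|b\|)\big)\big\}.
\]
Then the algorithm is well defined, every $x^j$ is interior to $\mathcal K$, and:
\begin{enumerate}[label=(\alph*)]
\item $\|Ax^j-b\|\le\varepsilon$ for all $j\ge C\left(n^2\Lambda+\chi(\nabla^2F(z^0),B_0)+\log^+N(z^0)\right)$.
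\item Suppose that $\mathcal K=\R^n_+$, $\varphi(x)=-\sum_i\log x_i$, and the data are scaled so that $\|A\|\le1$ and $\|b\|\le1$. If $z^0=(1,\dots,1)$ and $B_0=I$, then $\|Ax^j-b\|\le\varepsilon$ for all
\[
j\ge Cn^2\log(2nR/\varepsilon).
\]
\end{enumerate}
With the bisection search, the same bounds hold for the number of evaluations needed to reach the first such iterate.
\end{theorem}
\begin{proof}
Apply (S4) to the $(\nu+1)$--barrier $\varphi(u)-\log v$, whose Hessian is dominated by that of $F$. Since the quadratic term of $F$ is nonnegative, we get
\begin{equation}\label{eq:sublin}
F(z)-F(z+d)\le\frac12\|Au-vb\|^2+(\nu+1)\log(1+\|d\|_z).
\end{equation}
So $F$ decreases at most logarithmically along rays, and Step 2 can always be carried out.

For $p$ interior to $\mathcal K$, we have $\varphi(u+ap)=\varphi(u/a+p)-\nu\log a\to-\infty$ as $a\to\infty$. By convexity and continuity, $\varphi$ is therefore nonincreasing along every direction in $\mathcal K$. If $\bar x$ solves \eqref{eq:conic}, it follows that $F(u+a\bar x,v+a)\to-\infty$. Hence $N\ge1$ everywhere, by (S3).

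\medskip\noindent(a) By homogeneity,
\[
\varphi(x)\ge\varphi_0-\nu\log\|x\|\ge\varphi_0-\nu\log\big(R(\|h(x)\|+\|b\|)\big).
\]
The function $a\mapsto(\nu+1)\log a-\nu\log(a+\|b\|)$ is increasing. Together with \eqref{eq:karm}, this shows that
\begin{equation}\label{eq:floor}
P(x,t)\ge F(z^0)-\Lambda\quad\textrm{for all }t>0,\textrm{ whenever }\|h(x)\|\ge\varepsilon .
\end{equation}

Suppose now that $\|h(x^j)\|>\varepsilon$, and put $t=1/v_j$. By \eqref{eq:floor}, $F(z^0)-F(z^j)\le\Lambda$. We also need to bound the decrease in the next step. Again by \eqref{eq:floor},
\[
\frac38\|Au^j-v_jb\|^2-(\nu+1)\log2=P(x^j,t)-P(x^j,2t)\le\Lambda,
\]
so $\frac12\|Au^j-v_jb\|^2\le3\Lambda$. By (S2), $\|d^j\|_{z^j}\le2+2\Delta_j$. Thus \eqref{eq:ls} and \eqref{eq:sublin} give
\[
c_1\Delta_j\le3\Lambda+(\nu+1)\log(3+2\Delta_j).
\]
Since $\Lambda\ge(\nu+1)\log(\nu+1)$, this implies $\Delta_j\le C\Lambda$. By convexity, $F(z^j)-F(z^{j+1})\le\Delta_j$, so $F(z^0)-F(z^{j+1})\le C\Lambda$. Now apply \eqref{eq:main} in dimension $n+1$, with $k=j+1$ and $N(z^j)\ge1$. It bounds $j+1$ by the quantity in (a). Theorem \ref{thm:sc}(b) gives the same bound for the evaluations used to compute $z^{j+1}$.

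\medskip\noindent(b) Here $\nu=n$, $R\ge1$, $\varphi_0\ge0$ and $F(z^0)\le2n$. Hence $\Lambda\le Cn\log(2nR/\varepsilon)$. Moreover, $I\preceq\nabla^2F(z^0)\preceq3I$ and $N(z^0)\le3\sqrt{n+1}$. Repeat the argument for (a), using Theorem \ref{thm:sc}(c).
\qed
\end{proof}

In (a), the coefficient of $\log(1/\varepsilon)$ does not depend on $A$ or $b$. In (b), the scaled data enter only through $\log R$.

\section{Conclusions}\label{sec:conc}
On self--concordant functions, unmodified BFGS matches the global term $O(\delta_0)$ in the complexity of damped Newton up to a factor $n^2$. The initial matrix contributes only through the logarithms of its eigenvalues relative to the initial Hessian. For the smoothed augmented Lagrangians of Section \ref{sec:al}, ill--conditioning therefore has a logarithmic cost. For conic systems satisfying (H1) and (H2), making the penalty parameter a variable yields a method with polynomial iteration complexity that consists of one BFGS run.

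These results have the following limits.
\begin{itemize}
\item The global bounds require convexity. For nonlinear equality constraints we have only Corollary \ref{cor:fixed}(b), which assumes that the iterates remain in a set that shrinks as $r/t$ grows.
\item We do not know whether the factor $n^2$ in Theorem \ref{thm:sc} can be reduced to $n$ for all self--concordant functions.
\item The analysis concerns full--memory BFGS in exact arithmetic. We make no claim about rounding errors or practical running times.
\end{itemize}

\end{document}
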